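\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\kml}{\widehat{k}_{\rm ML}}
\newcommand{\lml}{\widehat{\lambda}_{\rm ML}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf The critical order for efficient Weibull estimation from even moments of pairwise log-differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the pairwise log-difference estimators $\widehat{k}_r$ of Vila and Quintino can be improved by combining their even orders. For a complete Weibull sample of size $n$, we allow every measurable function of $\widehat{k}_2,\widehat{k}_4,\ldots,\widehat{k}_{2J}$. We show that the critical value of $J$ is $(\log n)^{3/2}/\sqrt{\log\log n}$, up to absolute constant factors. Below it, no such function estimates the shape with asymptotic efficiency above $1-3/(4\pi^2)\approx0.924$. This remains true after adding finitely many estimates of fixed fractional orders, rounded at the scale $n^{-1/2}$. Above it, one such function agrees with the maximum likelihood estimator up to $o_p(n^{-1/2})$, and the mean of the logarithms then gives an efficient estimator of the scale. The missing information is recovered from the pairs that contain one of the smallest observations. The results are asymptotic, and the efficient estimators are not in closed form.
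\end{abstract}

\section{Introduction}

In the Weibull lifetime model, the ratio of two observations has a law that involves the shape $k$ and not the scale $\lambda$. Averages over pairs therefore give explicit estimators of $k$, whereas maximum likelihood (ML) requires an iteration.

\citet{VQa} introduced the fractional pairwise log-difference (FPLD) estimator $\widehat{k}_r$, based on the average of $|\log X_i-\log X_j|^r$. They proved asymptotic normality for each fixed $r>0$, studied the choice of $r$, and observed a loss of efficiency in large samples. The cases $r=2$ and $r=1$ go back to \citet{Menon} and \citet{Sadani}. The Fr\'echet version is in \citet{VQb}, and the efficiency of the order $r=1$ in other models was computed by \citet{GV}.

A standard remedy for such a loss is to combine moments. For ordinary sample moments, the efficiency tends to one with their number when polynomials can approximate the score \citep{GT}. Pairwise differences are harder to use, because they record the modulus of the empirical characteristic function and omit its phase. Recovering a point set from the complete list of its differences is the turnpike problem \citep{RS,SSL}. That literature does not say how much statistical information is kept by a few moments of the list.

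We answer this question for the even orders $2,4,\ldots,2J$. Put
\[
J_n^*=\frac{(\log n)^{3/2}}{\sqrt{\log\log n}}.
\]
There are two contributions. First, if $J\le J_n^*/2000$, then these statistics lose asymptotically at least the fraction $3/(4\pi^2)$ of the information on the shape (Theorem~\ref{th:lower}). No continuity or asymptotic normality is required of the estimator. Second, if $J\ge C_0J_n^*$ for an absolute constant $C_0$, then they lose none (Theorem~\ref{th:upper}). To our knowledge, neither bound was known for a growing number of orders.

Several ideas in the proofs are borrowed. The smallest observations act as the reference signal in holographic phase retrieval \citep{Holo}, although here the reference is random and unknown. We control it with the Blaschke product argument from the theory of M\"untz systems \citep{BE}, a sinc kernel with a Gaussian window \citep{Qian}, and Prony's annihilating polynomial. The lower bound combines integration by parts with the van Trees inequality \citep{GL}.

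Section~\ref{sec:model} fixes the notation and defines the estimators. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two theorems, and Section~\ref{sec:end} lists what remains open.

\section{Model and combined estimators}\label{sec:model}

Let $X_1,\ldots,X_n$ be independent with $\Prob(X_i>x)=\exp\{-(x/\lambda)^k\}$. Then $W_i=(X_i/\lambda)^k$ is standard exponential, and $Y_i=\log W_i$ has density $f(y)=\exp(y-e^y)$. Let $Y$ be a further variable with this density. For $r>0$, put $c_r=\E|Y_1-Y_2|^r$ and
\[
U_{n,r}=\binom n2^{-1}\sum_{i<j}|\log X_i-\log X_j|^r,
\qquad
\widehat{k}_r=\left(\frac{c_r}{U_{n,r}}\right)^{1/r}.
\]
For fixed $r$, \citet[equation (23)]{VQa} show that
\begin{equation}\label{eq:lin}
\log\frac{\widehat{k}_r}{k}=\frac1n\sum_{i=1}^n\phi_r(Y_i)+o_p(n^{-1/2}),
\qquad
\phi_r(y)=-\frac{2}{rc_r}\{\E|y-Y|^r-c_r\}.
\end{equation}
Throughout, $L=\log n$ and $\ell=\log L$, so that $J_n^*\sqrt{\ell/L}=L$. Inequalities are asserted for all sufficiently large $n$.

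\subsection{Scores}

Write $u_j=f^{(j)}/f$. With $w=e^y$,
\[
u_1=1-w,\qquad u_2=1-3w+w^2,\qquad u_3=1-7w+6w^2-w^3.
\]
The scores of $\log k$ and $\log\lambda$ are $S(y)=1+y-ye^y$ and $-ku_1(y)$. Let $\gamma$ be Euler's constant. It is classical that $S_0=S-(1-\gamma)u_1$ is orthogonal to $u_1$, has variance $\pi^2/6$, and satisfies
\begin{equation}\label{eq:ml}
\log\frac{\kml}{k}=\frac{6}{\pi^2n}\sum_{i=1}^nS_0(Y_i)+o_p(n^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:score}
The function $S_*=S_0-(u_3-u_1)/24$ has mean zero and variance $I_*=\pi^2/6-1/8$. Moreover, $\E[u_2(Y)\phi_r'(Y)]=0$ for every $r>0$.
\end{lemma}

\begin{proof}
Since $\E[W_1^j]=j!$, the function $u_3-u_1$ is centered, is orthogonal to $u_1$, and has variance $72$. Integration by parts gives
\[
\E[S(u_3-u_1)]=\E[S'-S''']=\E[1+2W_1]=3.
\]
Hence the variance of $S_*$ is $\pi^2/6-9/72$. Let $f_2$ be the density of $Y_1-Y_2$, which is even. Then $\E[u_2\phi_r']=-\int f'''\phi_r$ is a multiple of $\int|t|^rf_2'''(t)\dd t=0$.
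\end{proof}

\subsection{Estimators based on the even orders}

Let $\overline{\log X}$ be the mean of the $\log X_i$. The statistics
\[
\mathbf Q_n=\left(\frac{\widehat{k}_{2j}}{\widehat{k}_2}\right)_{j\le J},
\qquad
A_n=\log\frac{\kml}{\widehat{k}_2},
\qquad
B_n=\widehat{k}_2\,\bigl(\log\lml-\overline{\log X}\bigr)
\]
are invariant under $X_i\mapsto cX_i^b$ for $b,c>0$, so their joint law is free of $(k,\lambda)$. Let $a_n(\mathbf Q_n)$ and $b_n(\mathbf Q_n)$ be the smallest conditional medians of $A_n$ and $B_n$ given $\mathbf Q_n$. Define
\begin{equation}\label{eq:est}
k_n^\circ=\widehat{k}_2\exp\{a_n(\mathbf Q_n)\},
\qquad
\lambda_n^\circ=\exp\left\{\overline{\log X}+b_n(\mathbf Q_n)/\widehat{k}_2\right\}.
\end{equation}
The functions $a_n$ and $b_n$ depend only on $n$ and $J$. Thus $k_n^\circ$ uses the data only through $\widehat{k}_2,\widehat{k}_4,\ldots,\widehat{k}_{2J}$.

\section{Information bound below the critical order}\label{sec:lower}

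Fix $\varepsilon>0$ and orders $r_1,\ldots,r_p>0$. Let $\mathbf Z_n$ be the vector of the quantities $\sqrt n\log(\widehat{k}_{r_l}/\widehat{k}_2)$, each rounded to the nearest multiple of $\varepsilon$. Let $\mathcal F_n$ be the $\sigma$-field generated by $\widehat{k}_2,\widehat{k}_4,\ldots,\widehat{k}_{2J}$ and $\mathbf Z_n$. Its Fisher information on $\log k$, per observation, is
\[
\mathcal I_n=\frac1n\,\E\Bigl[\E\Bigl(\sum_{i=1}^nS(Y_i)\Bigm|\mathcal F_n\Bigr)^2\Bigr].
\]
For each $(k,\lambda)$, the same statistics computed from the $W_i$ generate the same $\sigma$-field. Hence $\mathcal I_n$ does not depend on $(k,\lambda)$.

\begin{theorem}\label{th:lower}
If $1\le J\le J_n^*/2000$, then $\limsup_n\mathcal I_n\le\pi^2/6-1/8$. Consequently, for every $k_0>0$ and all positive $\mathcal F_n$-measurable estimators $\check k_n$,
\begin{equation}\label{eq:minimax}
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\log(k/k_0)|\le K/\sqrt n}
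n\,\E_k\bigl[\log^2(\check k_n/k)\bigr]
\ge\frac{1}{\pi^2/6-1/8}>\frac{6}{\pi^2},
\end{equation}
and $\check k_n=\kml+o_p(n^{-1/2})$ is impossible.
\end{theorem}

The proof moves the sample in a direction that preserves all the even moments exactly and has score close to $\sum_iu_3(Y_i)$.

\subsection{Polynomials on the range of the sample}

Put $d=2J-1$ and
\[
\mathcal C=[-\lfloor L-10\ell\rfloor,0],
\qquad
\mathcal D_j=[-L-\ell-j,\ \ell+1+j],\quad j=0,1,2.
\]
The expected number of $Y_i$ outside $\mathcal D_0$ tends to zero. For $j=1,2$, let $\tau_j:\R\to[0,1]$ be smooth, equal to one on $\mathcal D_{j-1}$ and supported in $\mathcal D_j$, with derivatives bounded uniformly in $n$.

Let $\mathbf q=(q_0,\ldots,q_d)^\top$ be a basis of the polynomials of degree at most $d$, orthonormal for $\|q\|^2=\int_{\mathcal C}q(y)^2e^y\dd y$. Set
\[
\mathbf p=\tau_2\mathbf q,
\qquad
\mathbf G=\frac1n\sum_{i=1}^n\mathbf p(Y_i)\mathbf p(Y_i)^\top,
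\]
and let $\nu$ be the smallest eigenvalue of $\mathbf G$.

\begin{lemma}\label{lem:poly}
Under the hypothesis of Theorem~\ref{th:lower}, with $b=n^{1/16}$,
\begin{equation}\label{eq:p}
|\mathbf p^{(j)}(y)|\le b\,e^{-y/2}\,\mathbf 1_{\mathcal D_2}(y),\qquad 0\le j\le3.
\end{equation}
Moreover, $\Prob(\nu\le2L^{-5})\le\exp(-L^5)$.
\end{lemma}

\begin{proof}
We use three standard inequalities for a polynomial $q$ of degree at most $d$ \citep{BE}. On an interval $I$ of length one,
\[
\max_Iq^2\le(d+1)^2\int_Iq^2,
\qquad
\max_I|q'|\le2d^2\max_I|q|.
\]
At distance $t$ from any interval $I$, Chebyshev's inequality gives $|q|\le\exp(2d\sqrt{t/|I|})\max_I|q|$.

Let $\|q\|=1$. The first inequality gives $|q(y)|\le2(d+1)e^{-y/2}$ on $\mathcal C$. A point $y\in\mathcal D_2\setminus\mathcal C$ is within $12\ell$ of an interval $I\subset\mathcal C$ of length $L/20$. Since $2d\sqrt{240\ell/L}\le0.031L$, we obtain
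\[
|q(y)|\le2(d+1)L^6n^{1/40}n^{0.031}e^{-y/2},\qquad y\in\mathcal D_2.
\]
Each derivative costs a factor $O(d^2)$, and $1/40+0.031<1/16$. The supremum over $\|q\|=1$ gives \eqref{eq:p}.

Split $\mathcal C$ into unit intervals, and each of these into $\lceil L^4\rceil$ equal cells. Every cell has expected count at least $cL^6$, for an absolute $c>0$. By Chernoff's bound, outside an event of probability $\exp(-L^5)$, every cell holds at least half its expected count.

On a unit interval $I$, we have $|q|\ge\frac12\max_I|q|$ on a subinterval of length $1/(4d^2)$. This subinterval contains a cell, because $d^2\le L^3$. Summing over $I$ gives $n^{-1}\sum_{Y_i\in\mathcal C}q(Y_i)^2\ge c'L^{-4}\|q\|^2$ for all $q$. Hence $\nu\ge c'L^{-4}>2L^{-5}$.
\end{proof}

\subsection{A vector field that preserves the even moments}

Let $\mathbf U$ be the vector of the sums $\sum_{i,j}(Y_i-Y_j)^{2l}$, $l\le J$, regarded as a function on $\R^n$. For a vector field $V$ on $\R^n$, put $\delta V=\sum_i\{\partial_iV_i+u_1(Y_i)V_i\}$.

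\begin{lemma}\label{lem:field}
Under the hypothesis of Theorem~\ref{th:lower}, there is a compactly supported Lipschitz field $V$ such that $V\cdot\nabla\mathbf U=0$ and
\begin{equation}\label{eq:field}
\E\Bigl|\delta V-\sum_iu_3(Y_i)\Bigr|=o(\sqrt n),
\qquad
\frac1n\sum_i\E\{V_i-u_2(Y_i)\}^2\to0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_0:\R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\chi=\tau_0(L^5\nu)\prod_i\tau_1(Y_i)$, so that $\Prob(\chi\ne1)\to0$. The functions
\[
\mathbf a=\mathbf p''-u_2\mathbf p,
\qquad
\mathbf c=\mathbf p'+u_1\mathbf p
\]
have mean zero under $f$, by integration by parts. Write $\bar{\mathbf a}=n^{-1}\sum_i\mathbf a(Y_i)$. On the support of $\chi$, define
\[
\boldsymbol\beta=\mathbf G^{-1}\bar{\mathbf a},
\qquad
v_i=u_2(Y_i)+\mathbf p(Y_i)^\top\boldsymbol\beta,
\qquad
V=\chi v,
\]
and set $V=0$ elsewhere.

By construction, $\sum_iv_i\mathbf p(Y_i)=\sum_i\mathbf p''(Y_i)$. On the support of $\chi$, this says that $\sum_iv_iq(Y_i)=\sum_iq''(Y_i)$ for every polynomial $q$ of degree at most $d$. Take $q(y)=\sum_j\kappa'(y-Y_j)$ with $\kappa(t)=t^{2l}$. Since $\kappa'''$ is odd,
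\[
v\cdot\nabla\sum_{i,j}\kappa(Y_i-Y_j)=2\sum_iv_iq(Y_i)=2\sum_{i,j}\kappa'''(Y_i-Y_j)=0.
\]
Thus $V\cdot\nabla\mathbf U=0$.

Next, $\delta V=\chi\,\delta v+v\cdot\nabla\chi$, and $u_2'+u_1u_2=u_3$ gives
\begin{equation}\label{eq:div}
\delta v-\sum_iu_3(Y_i)
=\boldsymbol\beta^\top\sum_i\mathbf c(Y_i)
+\frac1n\sum_i\mathbf p(Y_i)^\top\mathbf G^{-1}\bigl\{\mathbf a'(Y_i)-(\mathbf p\mathbf p^\top)'(Y_i)\boldsymbol\beta\bigr\}.
\end{equation}
Let $\lesssim$ denote inequality up to a fixed power of $L$. Put
\[
\Theta=\sqrt n\,|\bar{\mathbf a}|,
\qquad
\Xi=\frac1n\sum_ie^{-Y_i}\mathbf 1_{\mathcal D_2}(Y_i).
\]
On $\mathcal D_2$ we have $|u_1|+|u_2|+|u_2'|\lesssim1$ and $e^{-y}\lesssim n$. Together with \eqref{eq:p} and $f(y)\le e^y$, this yields
\[
\E\Theta^2\lesssim b^2,
\qquad
\E\Bigl|\sum_i\mathbf c(Y_i)\Bigr|^2\lesssim nb^2,
\qquad
\E\,\Xi^2\lesssim1.
\]
On the support of $\chi$, $\|\mathbf G^{-1}\|\le L^5$ and $|\boldsymbol\beta|\lesssim\Theta/\sqrt n$. There the last term of \eqref{eq:div} is $\lesssim(b^2+b^3\Theta)\Xi$ in absolute value. By the Cauchy--Schwarz inequality, $\chi$ times \eqref{eq:div} has mean absolute value $\lesssim b^4=n^{1/4}$.

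Consider $v\cdot\nabla\chi$. On the support of $\chi$, $|v_i|\lesssim1+b\Theta$. The derivatives of $\tau_1$ involve only the $Y_i$ outside $\mathcal D_0$, whose number has bounded second moment. They contribute $\lesssim b^2$ in mean. The term with $\tau_0'$ is bounded by a power of $n$ and vanishes unless $\nu\le2L^{-5}$, so it is negligible by Lemma~\ref{lem:poly}.

Also, $\E|(1-\chi)\sum_iu_3(Y_i)|=o(\sqrt n)$ by Cauchy--Schwarz. This proves the first part of \eqref{eq:field}. The second follows from $\Prob(\chi\ne1)\to0$ and
\[
\frac{\chi^2}{n}\sum_i\{\mathbf p(Y_i)^\top\boldsymbol\beta\}^2
=\chi^2\,\bar{\mathbf a}^\top\mathbf G^{-1}\bar{\mathbf a}\le L^5\Theta^2/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $\xi_n=n^{-1/2}\sum_iu_3(Y_i)$, and let $\mathbf T_n$ have coordinates $n^{-1/2}\sum_i(\phi_{r_l}-\phi_2)(Y_i)$. Let $\varphi$ be smooth and compactly supported. Since $V\cdot\nabla\mathbf U=0$, integration by parts gives
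\[
\E[\Psi(\mathbf U)\varphi(\mathbf T_n)\,\delta V]
=-\E\bigl[\Psi(\mathbf U)\,V\cdot\nabla\{\varphi(\mathbf T_n)\}\bigr]
\]
for smooth $\Psi$, and hence for all bounded measurable $\Psi$. The functions $\phi_r'$ grow at most polynomially. Therefore \eqref{eq:field} and Lemma~\ref{lem:score} give $\E|n^{-1}\sum_iV_i\phi_r'(Y_i)|\to0$. Dividing the identity by $\sqrt n$, we obtain
\[
\sup_{|\Psi|\le1}\bigl|\E[\Psi(\mathbf U)\varphi(\mathbf T_n)\xi_n]\bigr|\to0.
\]

By \eqref{eq:lin}, $\mathbf Z_n$ is the rounding of $\mathbf T_n+o_p(1)$. The centered normal limit of $\mathbf T_n$ gives no mass to the boundaries of the rounding cells. So each indicator $\mathbf 1\{\mathbf Z_n=z\}$ is approximated arbitrarily well in mean square, for large $n$, by some $\varphi(\mathbf T_n)$. Since $\mathbf Z_n$ is tight, $\E|\E(\xi_n\mid\mathcal F_n)|\to0$. The convergence also holds in mean square, because $\E\xi_n^4$ is bounded.

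The statistics generating $\mathcal F_n$ are invariant under a common shift of the $Y_i$, so $\E(\sum_iu_1(Y_i)\mid\mathcal F_n)=0$. We may therefore replace $S$ by $S_0$ in the definition of $\mathcal I_n$, and by $S_*$ with an error $o(1)$. This gives $\mathcal I_n\le I_*+o(1)$.

For \eqref{eq:minimax}, put on $\theta=\log k$ the squared-cosine prior $\varpi$ on the given interval. Its Fisher information is $\pi^2n/K^2$. We may truncate $\log\check k_n$ to that interval. Under the joint law, the identity behind the van Trees inequality \citep{GL} reads
\[
\E\Bigl[(\log\check k_n-\theta)\Bigl\{\sum_iS(Y_i)+\frac{\varpi'}{\varpi}(\theta)\Bigr\}\Bigr]=1.
\]
Condition on $\theta$ and $\mathcal F_n$, and apply Cauchy--Schwarz. The Bayes risk is at least $(n\mathcal I_n+\pi^2n/K^2)^{-1}$, which proves \eqref{eq:minimax}.

Finally, suppose that $\check k_n=\kml+o_p(n^{-1/2})$. By \eqref{eq:ml}, $n^{-1/2}\sum_iS_0(Y_i)$ is then within $o_p(1)$ of an $\mathcal F_n$-measurable variable. Its fourth moment is bounded, so truncation gives such an approximation in mean square. This forces $\mathcal I_n\to\pi^2/6$, a contradiction.
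\end{proof}

\section{Joint asymptotic efficiency above the critical order}\label{sec:upper}

\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ such that, if $J\ge C_0J_n^*$, the estimators \eqref{eq:est} satisfy
\[
k_n^\circ=\kml+o_p(n^{-1/2}),
\qquad
\lambda_n^\circ=\lml+o_p(n^{-1/2}).
\]
In particular, $\mathcal I_n\to\pi^2/6$, and
\[
\sqrt n\begin{pmatrix}\log(k_n^\circ/k)\\ \log(\lambda_n^\circ/\lambda)\end{pmatrix}
\xrightarrow{d}
N_2\left(0,\ \frac6{\pi^2}
\begin{pmatrix}1&(1-\gamma)/k\\(1-\gamma)/k&\{\pi^2/6+(1-\gamma)^2\}/k^2\end{pmatrix}\right),
\]
where the covariance matrix is the inverse Fisher information.
\end{theorem}

\subsection{Reduction to a deterministic statement}

Fix $H\ge2$ and put $\rho=1-1/H$. A vector $0<w_1<\cdots<w_n\le2L$, with empirical distribution function $F_w$, is called \emph{$H$-regular} if
\begin{gather}
|F_w(x)-(1-e^{-x})|\le Hn^{-1/2}x^{1/3}e^{-x/3}\quad\text{for all }x>0,\label{eq:R1}\\
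nw_i\ge i/H\ \text{ for all }i,\qquad nw_1\le H,\qquad w_1/w_2\le\rho.\label{eq:R2}
\end{gather}

\begin{proposition}\label{prop:stable}
Let $J\ge C_0J_n^*$, and let $w,\tilde w$ be $H$-regular vectors with the same values of $U_{n,2},U_{n,4},\ldots,U_{n,2J}$. Then their values of $\kml$ differ by $o(n^{-1/2})$, and so do their values of $\log\lml-\overline{\log X}$. For fixed $H$, this holds uniformly over such pairs.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:upper}, given the proposition]
Take two ordered standard exponential samples $W,W'$ that share the value of $\mathbf Q_n$ and are conditionally independent given it. Put $\sigma=\widehat{k}_2(W')/\widehat{k}_2(W)=1+O_p(n^{-1/2})$ and $\tilde W=(W')^\sigma$. Then $W$ and $\tilde W$ have the same $U_{n,2j}$ for $j\le J$.

Both are $H$-regular with probability as close to one as we wish, for large $H$ and $n$. Indeed, the uniform empirical distribution function $F_n$ satisfies
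\[
\sup_t\frac{\sqrt n\,|F_n(t)-t|}{\{t(1-t)\}^{1/3}}=O_p(1),
\qquad
\sup_t\frac{F_n(t)}{t}=O_p(1)
\]
\citep{SW}. Also, $nW_1$ is standard exponential, $W_1/W_2$ is asymptotically uniform, and $\Prob(W_n>3L/2)\to0$. This settles $W$ and $W'$.

Raising to the power $\sigma$ multiplies the entries of $W'$ by $1+o_p(1)$, uniformly. On $[n^{-2},2L]$ we have $x^{1/\sigma}=x+O_p(n^{-1/2})\,x|\log x|$, so \eqref{eq:R1} passes to $\tilde W$ with a larger $H$. Outside this interval, $F_{\tilde W}$ is $0$ or $1$, and \eqref{eq:R1} is immediate.

By invariance and Proposition~\ref{prop:stable}, $A_n(W)-A_n(W')$ and $B_n(W)-B_n(W')$ are $o_p(n^{-1/2})$. For independent copies $A,A'$ with median $a$, we have $\Prob(|A-a|\ge t)\le2\Prob(|A-A'|\ge t)$. Applied conditionally on $\mathbf Q_n$, this shows that $A_n-a_n(\mathbf Q_n)$ and $B_n-b_n(\mathbf Q_n)$ are $o_p(n^{-1/2})$, which is the first assertion. The limit law is that of the ML estimator. The limit of $\mathcal I_n$ follows as at the end of the proof of Theorem~\ref{th:lower}.
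\end{proof}

\subsection{Pairs that contain a small observation}

Fix $w,\tilde w$ as in Proposition~\ref{prop:stable}. A tilde marks objects computed from $\tilde w$. Put
\[
y_i=\log w_i,\qquad \mu_i=nw_i,\qquad x_i=\log\mu_i,\qquad M(s)=\frac1n\sum_iw_i^s,
\]
and define
\begin{gather*}
m(\varphi)=\sum_i\{\varphi(x_i)-\varphi(\tilde x_i)\},
\qquad
\mathcal K\kappa(x)=\E[\kappa(x-Y)],\\
\Delta(\kappa)=\frac1n\sum_{i,j}\{\kappa(x_i-y_j)-\kappa(\tilde x_i-\tilde y_j)\}.
\end{gather*}
We use the parameters
\[
B=2000L/\ell^2,\qquad\Omega=L/\ell,\qquad t_0=L^{0.35},\qquad R=L^{0.45}.
\]
Note that $e^{-B(\ell/20)^2}=n^{-5}$ and $B=o(\Omega)$. The symbol $\eta$ denotes a quantity $n^{-1/2}e^{o(R)}$ that may change between occurrences. Constants may depend on $H$ unless they are called absolute. We also need the inequality \citep[5.6.7]{DLMF}
\begin{equation}\label{eq:gamma}
|\Gamma(1+\sigma+i\xi)|\ge\Gamma(1+\sigma)\,e^{-\pi|\xi|/2},\qquad\sigma\ge-1/2.
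\end{equation}

An entire function $\kappa$ is called \emph{admissible} if
\[
|\kappa(u+iv)|\le n^{5000(1+v^2/\ell^2)-u_+^2/\ell^2}\qquad\text{for }u\ge-3\ell,\ v\in\R.
\]

\begin{lemma}\label{lem:data}
If the absolute constant $C_0$ is large enough, the following hold.
\begin{enumerate}
\item[(i)] $|\Delta(\kappa)|\le n^{-3}$ for every admissible $\kappa$.
\item[(ii)] $|M(s)M(-s)-\tilde M(s)\tilde M(-s)|\le n^{-5}$ for complex $|s|\le R$.
\item[(iii)] If $\kappa$ is smooth and $\kappa,\kappa'$ are bounded on $\R$, then
\[
|m(\mathcal K\kappa)-\Delta(\kappa)|\le Cn^{-1/2}\int|\kappa'(u)|e^{2u}\dd u.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The odd power sums of the differences $y_i-y_j$ vanish by symmetry, and the even ones agree for the two vectors up to order $2J$. Since $x_i-y_j=L+y_i-y_j$, the functional $\Delta$ vanishes on polynomials of degree at most $2J$. All differences lie in $[-D,D]$, where $D=L+2\ell$.

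For (i), put $\alpha=\sqrt{\ell/L}$ and consider the ellipse $u+iv=L-D\cos(\theta+i\alpha)$. As $D\cosh\alpha=L+5\ell/2+o(1)$, its points satisfy
\[
u+3\ell\ge L(1-\cos\theta),
\qquad
v^2=D^2\sinh^2\alpha\,\sin^2\theta\le3\ell(u+3\ell).
\]
Thus $|\kappa|\le n^{C_1}$ on the ellipse, with $C_1$ absolute. By Bernstein's theorem \citep[Theorem 8.2]{Tref}, a polynomial of degree $2J$ approximates $\kappa$ on $[L-D,L+D]$ within $2n^{C_1}e^{-2J\alpha}/(e^\alpha-1)$. Since $J\alpha\ge C_0L$, (i) follows.

In (ii), Taylor's formula bounds the difference by $2\sum_{j>2J}(RD)^j/j!$. This is at most $2^{1-2J}$, because $RD=o(J)$.

For (iii), \eqref{eq:R1} shows that the empirical distribution function of the $y_j$ is within $Cn^{-1/2}e^{-2y}$ of that of $Y$. Integration by parts gives
\[
\Bigl|\frac1n\sum_j\kappa(x-y_j)-\mathcal K\kappa(x)\Bigr|\le Cn^{-1/2}e^{-2x}\int|\kappa'(u)|e^{2u}\dd u.
\]
Sum over $x=x_i$, using $\sum_i\mu_i^{-2}\le2H^2$, and do the same for $\tilde w$.
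\end{proof}

The next lemma compares the smallest entries of the two vectors through
\[
h(t)=\sum_i\bigl(e^{-t\mu_i}-e^{-t\tilde\mu_i}\bigr).
\]

\begin{lemma}\label{lem:h}
For all $t\ge t_0$, $|h(t)|\le L^2n^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a crude local bound.} Put $G_a(x)=e^{-B(x-a)^2}$ and
\[
\kappa(z)=\frac1{2i\sqrt{\pi B}}\int_{\Re s=\sigma}\frac{e^{s^2/(4B)-sz}}{\Gamma(1+s)}\dd s.
\]
The integral does not depend on $\sigma\ge0$. Since $\E[e^{sY}]=\Gamma(1+s)$, we have $\mathcal K\{\kappa(\cdot-a)\}=G_a$ for all complex $a$. Taking $\sigma=2Bu_+$ and using \eqref{eq:gamma}, we find
\[
|\kappa(u+iv)|\le4\exp\{B(|v|+2)^2-Bu_+^2\}.
\]
Let $a\in[-\ell,\ell]$ and $|z|\le1$. Then $\kappa(\cdot-a-z)$ is admissible, and Cauchy's estimate bounds its integral in Lemma~\ref{lem:data}(iii) by $e^{17B}$. Hence $|m(G_{a+z})|\le n^{-1/2}e^{18B}$. Now
\[
e^{Bz^2}m(G_{a+z})=\sum_{j\ge0}\frac{(2Bz)^j}{j!}\,m\bigl((\cdot-a)^jG_a\bigr).
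\]
Cauchy's estimate on $|z|=1$ therefore gives
\begin{equation}\label{eq:mom}
\bigl|m\bigl((\cdot-a)^jG_a\bigr)\bigr|\le n^{-1/2}e^{19B},\qquad0\le j\le2B.
\end{equation}

\emph{Step 2: smoothing.} We have $h(t)=m(\psi)$, where $\psi(x)=\exp(-te^x)=\mathcal K\mathbf 1_{(-\infty,-\log t)}(x)$. Put
\[
\omega(x)=\frac{\sin\Omega x}{\pi x}\,e^{-Bx^2}.
\]
Since $|\omega(u+iv)|\le\Omega\exp(\Omega|v|+Bv^2-Bu^2)$, the function $z\mapsto\int_{z+\log t}^\infty\omega$ is admissible. Its image under $\mathcal K$ is $\psi*\omega$. Lemma~\ref{lem:data} gives $|m(\psi*\omega)|\le C\Omega n^{-1/2}$.

It remains to bound $m(\varphi)$ for $\varphi=\psi-\psi*\omega$. We have $|\varphi|\le L$ everywhere. As $\psi(x)\le\exp(-L^{1.05})$ for $x\ge0.7\ell$, the Gaussian factor in $\omega$ gives
\begin{equation}\label{eq:loc}
|\varphi(x)|\le n^{-4},\qquad x\ge0.75\ell.
\end{equation}
The Fourier transform of $\omega$ is $\widehat\omega(\xi)=\Prob(|\xi+\sqrt{2B}Z|\le\Omega)$, with $Z$ standard normal. For $|\xi|\le\Omega/2$, we have $1-\widehat\omega(\xi)\le2e^{-\Omega^2/(16B)}$. Hence $0\le1-\widehat\omega(\xi)\le2e^{|\xi|/2-\Omega/4}$ for all $\xi$. The Fourier transform of $\psi'$ has modulus $|\Gamma(1+i\xi)|\le Ce^{-|\xi|}$. By inversion,
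\begin{equation}\label{eq:der}
\sup|\varphi^{(j)}|\le C\,2^jj!\,e^{-\Omega/4},\qquad j\ge1.
\end{equation}
With \eqref{eq:loc}, this also gives $|\varphi|\le C\ell e^{-\Omega/4}$ on $[-\ell,\ell]$.

\emph{Step 3: interpolation.} Write
\[
m(\varphi)=\sqrt{B/\pi}\int m(\varphi G_a)\dd a.
\]
All the points $x_i,\tilde x_i$ are at least $-\log H$. By \eqref{eq:loc} and the decay of $G_a$, the range $a\notin[-\ell,0.8\ell]$ contributes $O(n^{-3})$.

By \eqref{eq:R2}, there are $N\le2HL^{0.85}$ distinct points $x_i,\tilde x_i$ not exceeding $0.85\ell$. Let $q$ be the polynomial of degree less than $N$ that interpolates $\varphi$ at them. Fix $a\in[-\ell,0.8\ell]$ and expand $q$ in powers of $x-a$. By Newton's formula and \eqref{eq:der}, the absolute values of the coefficients sum to at most
\[
(C\ell)^{N+1}e^{-\Omega/4}\le e^{-\Omega/5}.
\]
At the remaining points, $G_a\le n^{-5}$ and $|\varphi-q|\le L+(2L)^N=n^{o(1)}$. Since $N\le2B$, \eqref{eq:mom} gives
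\[
|m(\varphi G_a)|\le n^{-1/2}e^{19B-\Omega/5}+n^{-3}.
\]
As $B=o(\Omega)$, integration over $a$ yields $m(\varphi)=o(n^{-1/2})$.
\end{proof}

We next separate the first few terms of $h$ from the others. We refer to the numbers $\mu_i$ and $\tilde\mu_i$ as exponents.

\begin{lemma}\label{lem:split}
Fix $c>0$, and let $\Lambda\in[c,1/c]$ be at distance at least $c$ from all exponents. Let $h_0$ consist of the terms of $h$ with exponents below $\Lambda$. Then $|h_0(t)|\le\eta$ for $t\ge0$, and
\begin{equation}\label{eq:tail}
\Bigl|\sum_{\mu_i>\Lambda}\mu_i^{-s}-\sum_{\tilde\mu_i>\Lambda}\tilde\mu_i^{-s}\Bigr|\le\eta\Lambda^{-s},
\qquad R/10\le s\le R.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_1$ consist of the terms with exponents at most $L$. For $t\ge t_0$,
\[
|h(t)-h_1(t)|\le Ce^{-L(t-1)}\le n^{-1}e^{-\Lambda t}.
\]
The Laplace transform $F(z)=\int_0^\infty h_1(t_0+t)e^{-zt}\dd t$ is rational and vanishes at infinity. Its poles are simple and lie among the points $-\mu$, for exponents $\mu\le L$. By Lemma~\ref{lem:h}, $|F|\le2L^2n^{-1/2}$ on $\Re z=1$. Each factor $(z+\mu)/(z-2-\mu)$ has modulus one on that line, so the maximum principle gives
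\[
|F(z)|\le2L^2n^{-1/2}\prod_{\mu\le L}\left|\frac{z-2-\mu}{z+\mu}\right|,\qquad\Re z\le1.
\]
On the line $\Re z=-x$, with $x=0$ or $x=\Lambda$, each factor is at most $1+(2x+2)/|\mu-x|$. By \eqref{eq:R2}, the product is $L^{O(1)}$ there. On $|z|=L^2$, it has $O(L)$ factors of size $1+O(1/L)$ and is bounded.

Integrate $F(z)e^{z(t-t_0)}$ around the two parts of the disc $|z|<L^2$ given by $-\Lambda<\Re z<0$ and $\Re z<-\Lambda$. The residues sum to $h_0(t)$ and $h_1(t)-h_0(t)$, respectively. Since $\Lambda t_0=o(R)$, we obtain
\begin{equation}\label{eq:muntz}
|h_0(t)|\le\eta\quad(t\ge0),
\qquad
|h(t)-h_0(t)|\le\eta e^{-\Lambda t}\quad(t\ge t_0).
\end{equation}

Let $\Sigma$ be the difference in \eqref{eq:tail}, and let $\Phi$ be the distribution function of $N(0,1/(2B))$. Write $e^{-su}=\kappa_0(u)+\kappa_1(u)$ with $\kappa_0(u)=e^{-su}\Phi(u+0.4\ell)$. Then
\begin{equation}\label{eq:mellin}
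\Gamma(1+s)\Sigma=-\int(\kappa_0'+\kappa_1')(u)\,(h-h_0)(e^{-u})\dd u.
\end{equation}

The function $\kappa_1$ is admissible, and $|\Delta(e^{-s\,\cdot})|\le n^{-4}$ by Lemma~\ref{lem:data}(ii). So $\Delta(\kappa_0)=O(n^{-3})$. Since $s^2=o(B)$,
\[
\int|\kappa_0'(u)|(1+e^{2u})\dd u\le CL^{0.4s}.
\]
Writing $\kappa_0$ as a mixture of indicators of half-lines shows that $-\int\kappa_0'(u)h(e^{-u})\dd u=m(\mathcal K\kappa_0)$. By Lemma~\ref{lem:data}(iii) and \eqref{eq:muntz}, $\kappa_0$ contributes at most $\eta L^{0.4s}$ to \eqref{eq:mellin}.

For the other part, $|\kappa_1'(u)|\le L\exp\{-su-B(u+0.4\ell)_+^2\}$. The range $u>-0.35\ell$ contributes $O(n^{-3})$, because $|h-h_0|\le2n$. By \eqref{eq:muntz}, the range $u\le-0.35\ell$ contributes at most $\eta\Gamma(s)\Lambda^{-s}$. Dividing by $\Gamma(1+s)\ge(s/e)^s\ge(\Lambda L^{0.4})^s$ proves \eqref{eq:tail}.
\end{proof}

\subsection{Recovery of the phase}

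\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We show that $\log(\tilde M/M)$, after removal of a linear term, is nearly odd and is nearly a finite sum of decaying exponentials. These two properties force it to be small.

\emph{Step 1: the minima.} We may assume $\mu_1\le\tilde\mu_1$. The interval $(\mu_1,\mu_1/\rho)$ has length at least $H^{-2}$ and contains no exponent except possibly $\tilde\mu_1$. So Lemma~\ref{lem:split} applies with some $\Lambda$ in it. Then $h_0(1)$ is either $e^{-\mu_1}$ or $e^{-\mu_1}-e^{-\tilde\mu_1}$. The bound $|h_0(1)|\le\eta$ excludes the first case and gives
\begin{equation}\label{eq:min}
|\log(\tilde\mu_1/\mu_1)|\le\eta.
\end{equation}

\emph{Step 2: an odd approximation.} For $\Re s\ge-1/4$,
\[
M(s)-\Gamma(1+s)=-s\int_0^\infty x^{s-1}\{F_w(x)-1+e^{-x}\}\dd x.
\]
By \eqref{eq:R1} and \eqref{eq:gamma},
\begin{equation}\label{eq:M}
|M(s)/\Gamma(1+s)-1|\le Cn^{-1/2}e^{4|s|},
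\end{equation}
and likewise for $\tilde M$. Since $R=o(L)$, the function
\[
g(s)=\log\{\tilde M(s)/M(s)\}-s\log(\tilde\mu_1/\mu_1)
\]
is analytic on $\{\Re s\ge-1/4,\ |s|\le R\}$, where $|g(s)|\le\eta e^{4|s|}$. Lemma~\ref{lem:data}(ii) and \eqref{eq:M} give $g(i\xi)+g(-i\xi)=O(n^{-4})$ for $|\xi|\le R$. Define
\[
g_*(s)=\frac1{2\pi i}\int_{|z|=R,\ \Re z\ge0}g(z)\,\frac{2s}{z^2-s^2}\dd z,\qquad|s|<R.
\]
This function is analytic and odd, and $|g_*|\le\eta e^{4R}$ on $|s|\le0.6R$. For real $s\in[1,R/2]$, closing the contour along the diameter gives $g(s)$. On the diameter the kernel is even in $z$, so only the even part of $g$ contributes. Hence
\begin{equation}\label{eq:odd}
g=g_*+O(n^{-4})\quad\text{on }[1,R/2].
\end{equation}

\emph{Step 3: an exponential approximation.} Let $A>0$ be an absolute constant, chosen below. Only boundedly many exponents lie in a bounded interval. We can therefore take $\Lambda$ as in Lemma~\ref{lem:split} with $\theta:=H/\Lambda\le e^{-10(A+4)}$. Write
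\[
\zeta(s)=\sum_i(\mu_1/\mu_i)^s=\zeta_0(s)+\zeta_1(s),
\]
where $\zeta_0$ collects the terms with $\mu_i<\Lambda$.

Let $s\in[R/10,R/2]$. We have $M(s)M(-s)=n^{-1}w_1^{-s}M(s)\zeta(s)\ge1$. Thus Lemma~\ref{lem:data}(ii) gives $g=\log(\zeta/\tilde\zeta)+O(n^{-5})$. Since $1\le\tilde\zeta\le2$ and $|g|\le\eta e^{4R}$,
\[
|\zeta-\tilde\zeta|\le\eta e^{4R},
\qquad
g=(\zeta-\tilde\zeta)/\tilde\zeta+O(n^{-1+o(1)}).
\]
By \eqref{eq:R2}, $\tilde\zeta_1=O(\theta^s)$ and $\tilde\zeta_0-1=O(\rho^s)$. By \eqref{eq:tail} and \eqref{eq:min}, $|\zeta_1-\tilde\zeta_1|\le\eta\theta^s$. Choose a bounded integer $l$ with $\rho^l\le\theta$, and put
\[
E=(\zeta_0-\tilde\zeta_0)\sum_{j<l}(1-\tilde\zeta_0)^j.
\]
The sum over $j$ equals $1/\tilde\zeta+O(\theta^s)$. Therefore
\begin{equation}\label{eq:exp}
|g-E|\le\eta e^{-AR}\quad\text{on }[R/10,R/2].
\end{equation}
The constant terms of $\zeta_0$ and $\tilde\zeta_0$ cancel. So $E(s)$ is a linear combination of $z_1^s,\ldots,z_N^s$, with $N$ bounded and $0<z_j\le\rho$.

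\emph{Step 4: the two approximations together.} Let $\mathsf T$ be the shift $s\mapsto s+1$, and put
\[
P(z)=\prod_j(z-z_j),
\qquad
P^\#(z)=\prod_j(1-z_jz).
\]
Then $P(\mathsf T)E=0$. By \eqref{eq:odd} and \eqref{eq:exp}, $|P(\mathsf T)g_*|\le\eta e^{-AR}$ on $[R/10,R/4]$. Also, $|P(\mathsf T)g_*|\le\eta e^{4R}$ on $|s|\le R/2$.

We use the two-constants theorem \citep[Section 4.3]{Ransford}. If an analytic function is bounded by $K_1$ on a bounded domain and by $K_0\le K_1$ on a segment inside it, then it is bounded by $K_0^\vartheta K_1^{1-\vartheta}$ on any compact subset. Here $\vartheta\in(0,1)$ depends only on the three sets and is unchanged by dilation. For the compact set $|s|\le R/4$, the exponent $\vartheta$ is thus absolute. Taking $A=5/\vartheta$, we get
\[
|P(\mathsf T)g_*(s)|\le\eta e^{-R},\qquad|s|\le R/4.
\]
Since $g_*$ is odd, $P^\#(\mathsf T)g_*(s)=-\{P(\mathsf T)g_*\}(-s-N)$. So $P^\#(\mathsf T)g_*$ obeys the same bound on $|s|\le R/5$.

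The resultant of $P$ and $P^\#$ is $\prod_{i,j}(1-z_iz_j)\ge(1-\rho^2)^{N^2}$. Hence $Q_1P+Q_2P^\#=1$ for polynomials $Q_1,Q_2$ of bounded degree with bounded coefficients. Apply this identity to $g_*$ and use \eqref{eq:odd}. It follows that $|g|\le\eta e^{-R}$ on $[1,2]$.

On the fixed domain $\{\Re s>-1/4,\ |s|<4\}$ we have $|g|\le\eta$. A second use of the two-constants theorem, followed by Cauchy's estimate, gives an absolute $c>0$ such that
\begin{equation}\label{eq:final}
\sup_{[0,2]}(|g|+|g'|)\le\eta e^{-cR}=o(n^{-1/2}).
\end{equation}

\emph{Step 5: the likelihood equations.} Put $K=\log M$. The ML estimates computed from $w$ are determined by
\[
K'(\kml)-K'(0)-\frac1{\kml}=0,
\qquad
\log\lml-\overline{\log X}=\frac{K(\kml)}{\kml}-K'(0).
\]
By \eqref{eq:M}, $K$ and its derivatives converge on $[0,2]$ to those of $\log\Gamma(1+s)$, for which the root is $1$. So the roots for $w$ and $\tilde w$ lie in $[1/2,2]$. There the function $K'(s)-K'(0)-1/s$ has derivative at least $1/4$. Neither equation changes when a multiple of $s$ is added to $K(s)$, and $\tilde K-K-g$ is such a multiple. The proposition now follows from \eqref{eq:final}.
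\end{proof}

\begin{remark}
The same quantity governs both theorems. The logarithms of the sample occupy an interval of length about $L$, and they are sparse on an end portion whose length is of order $\ell$. Across this portion, a polynomial of degree $J$ can grow by a factor whose logarithm is of order $J\sqrt{\ell/L}$. When that factor is a small power of $n$, the correction in Lemma~\ref{lem:field} is negligible. When it is a large power of $n$, Lemma~\ref{lem:data} isolates the pairs that contain a small observation.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have shown that the FPLD estimators of orders $2,4,\ldots,2J$ can be combined into an efficient estimator of the Weibull shape, and that $J$ must be of order at least $(\log n)^{3/2}/\sqrt{\log\log n}$ for this to be possible. The map $X\mapsto1/X$ preserves every $U_{n,r}$, so both conclusions also hold for the Fr\'echet shape estimators of \citet{VQb}.

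The estimators \eqref{eq:est} establish what these statistics contain. We make no claim about their behavior at practical sample sizes, and the constants have not been optimized. We do not know whether the transition occurs at a single multiple of $J_n^*$. Theorem~\ref{th:lower} covers orders other than even integers only when they are fixed and their estimates are rounded. The case of exact values for a growing set of fractional orders remains open.

\end{document}
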